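\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\slope}{\mathrm{sl}}

\begin{document}

\title{Secondary Spectrum Contracts Without Monotonicity:\\ Strong NP-Hardness and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sheng and Liu consider a license holder who sells unreliable excess spectrum through a menu of contracts. They compute the most profitable menu when the buyer types satisfy a monotonicity condition. We determine what can be computed without this condition, for a finite, explicitly listed set of types. For every fixed rational operating cost in $[0,1/5]$ the problem is strongly NP-hard, even when all buyers have the same fixed traffic volume and loss tolerance, so that channel quality is their only private information. For these costs it is also strongly NP-hard when the types form two classes that are each monotone. At zero cost, a single type that breaks monotonicity makes the problem NP-hard if the input limits the number of contracts, or if bandwidth is sold in whole units. In the other direction, we give a fully polynomial-time approximation scheme for arbitrary types, cost and number of contracts.
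\end{abstract}

\section{Introduction}

Spectrum sold on a secondary market is usable only when the primary users leave it idle. Its worth to a buyer depends on the buyer's traffic $q$, the loss $\epsilon$ it can tolerate, and the probability $b$ that it finds the channel usable. Sheng and Liu \cite{SL} proposed that a seller who cannot observe these quantities should post a menu of contracts, each naming an amount of bandwidth and a price. In their model $x$ units of bandwidth are worth
\begin{equation}\label{eq:value}
v(x)=b\min\{x,d\},\qquad d=\min\Big\{\frac{q-\epsilon}{b},\ \frac{\epsilon}{1-b}\Big\}.
\end{equation}
We call $b$ the \emph{quality} of the type and $d$ its \emph{knee}.

Sheng and Liu find the optimal menu for one or two types, and for any number of types with a common quality. For $K$ types of different qualities they give a linear-time algorithm under a \emph{monotonicity condition} (MC): $b_i\le b_j$ implies $d_i\le d_j$. Without MC they are left with a heuristic and an exponential search. It is natural to ask whether an efficient exact algorithm exists in general, or at least under a weaker condition.

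We show that the answer is negative, unless $\mathrm{P}=\mathrm{NP}$, already in the simplest setting with private channel conditions. Give every buyer $q=5$ and $\epsilon=3$, the values used in Fig.~1 of \cite{SL}. A type is then a single number $b$, and its valuation is
\begin{equation}\label{eq:fixed}
v(b,x)=\min\Big\{bx,\ 2,\ \frac{3b}{1-b}\Big\}.
\end{equation}
This fixed function is nondecreasing in both arguments and concave in $x$. The seller's only input is the distribution of $b$. Finding the optimal menu is nevertheless strongly NP-hard.

The closest earlier results, besides \cite{SL}, are those of \cite{DHP,CRTT}. Devanur, Haghpanah and Psomas \cite{DHP} study the valuations $b\min\{x,d\}$, with integer quantities, under the name \emph{multi-unit pricing}. They find optimal prices in polynomial time when the distribution of $b$ given each $d$ has decreasing marginal revenue. Without that assumption, optimal menus of lotteries can be arbitrarily large \cite{DGSSW}, but this does not settle the complexity of deterministic pricing. Chawla, Rezvan, Teng and Tzamos \cite{CRTT} allow arbitrary nondecreasing valuations over a list of ordered items. They prove strong NP-hardness and give an approximation scheme whose exponent grows with the accuracy. Their hard instances use step-shaped valuations, which are not of the form (\ref{eq:value}). We know of no earlier hardness result for that form, and of no fully polynomial scheme for it.

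In economics, screening with a one-dimensional type is classical under the single-crossing condition \cite{MR}, which (\ref{eq:fixed}) violates. Optimality conditions for certain violations are derived in \cite{AM,Sch}. Our result shows that one elementary valuation without single crossing can make exact optimization intractable.

We prove the following results. Here $c$ is the seller's cost per unit and $M$ is the number of contracts allowed.
\begin{enumerate}
\item For every fixed rational $c\in[0,1/5]$, the problem is strongly NP-hard with $q=5$, $\epsilon=3$ and $M=K$ (Theorem~\ref{thm:main}). For the same $c,q,\epsilon$ and large fixed $M$, the Exponential Time Hypothesis forces the exponent of the running time to be linear in $M$ (Theorem~\ref{thm:eth}). Enumeration achieves this order.
\item Two natural relaxations of MC are hard. For the same costs, two classes that each satisfy MC give strong NP-hardness (Theorem~\ref{thm:two}). For $c=0$, one exceptional type gives NP-hardness when $M$ is part of the input, or when quantities are integers as in \cite{DHP} (Theorem~\ref{thm:one}).
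\item For arbitrary types, $c$ and $M$, a $(1-\eta)$ fraction of the optimal profit can be obtained in time polynomial in the input length and $1/\eta$ (Theorem~\ref{thm:fptas}).
\end{enumerate}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:ladder} analyzes the family of instances behind the main lower bound, and Section~\ref{sec:common} proves that bound. Section~\ref{sec:near} treats the relaxations of MC, and Section~\ref{sec:general} gives the approximation scheme. Section~\ref{sec:discussion} comments on the scope of the results.

\section{Model and Assumptions}\label{sec:model}

We use the model of \cite{SL}, but describe a contract by its total payment rather than its unit price. A \emph{contract} is a pair $(x,t)$ with $x>0$ and $t>cx$, where $c\ge0$. The seller earns the \emph{margin} $t-cx$ when it is accepted. A \emph{menu} has at most $M$ contracts. The null contract $o=(0,0)$ is always available and is not counted.

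A buyer of type $(q,\epsilon,b)$ has $q>\epsilon>0$ and $c<b<1$. It supplements its contract with $y\ge0$ units of guaranteed service at unit price, so that its expected loss satisfies
\[
b(q-y-x)^++(1-b)(q-y)^+=\max\{0,\ (1-b)(q-y),\ q-y-bx\}\le\epsilon .
\]
The least such $y$ is $\max\{0,\,q-\epsilon/(1-b),\,q-\epsilon-bx\}=q-\epsilon-v(x)$, with $v$ as in (\ref{eq:value}). The buyer therefore chooses a contract that maximizes its \emph{utility} $v(x)-t$. As in \cite{SL}, ties are resolved in the seller's favor. We identify a type with its pair $(b,d)$. Every pair with $c<b<1$ and $d>0$ occurs: take $q=d$ and $\epsilon=(1-b)d$.

The input lists $K$ types $(b_i,d_i)$ with valuations $v_i$ and probabilities $r_i>0$. All data are rational. We write $\OPT$ for the largest expected margin of a menu. More than $K$ contracts are never needed, so $M=K$ means that there is no limit. The \emph{decision problem} asks whether $\OPT$ reaches a given threshold.

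The \emph{height} of a rational number is the larger of the absolute values of its numerator and denominator in lowest terms. \emph{Strong} NP-hardness means hardness on instances in which every number, including the threshold, has height polynomial in $K$. In reductions we give the types positive weights. Dividing the weights and the threshold by the total weight yields an instance with probabilities.

\begin{lemma}\label{lem:np}
There is an optimal menu of polynomial encoding length. One can be found in time $(KM)^{O(M)}$ times a polynomial in the input length. In particular, the decision problem is in NP.
\end{lemma}

\begin{proof}
Assume $M\le K$ and let $d_{\max}=\max_i d_i$. Unused contracts can be dropped, and lowering a quantity to $d_{\max}$ changes no utility. After padding with copies of $o$, we may thus consider $M$ pairs with $0\le x_a\le d_{\max}$ and $cx_a\le t_a\le d_{\max}$. Fix the choice of each type, and fix for all $i,a$ whether $x_a\le d_i$ or $x_a\ge d_i$. Maximizing profit subject to these choices being best responses is a bounded linear program in $2M$ variables.

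Each feasible point gives a menu earning at least its objective value, once pairs of zero margin or zero quantity are deleted. So some vertex of one of these programs is optimal. All their constraints come from one list of $O(KM^2)$ hyperplanes, and we can try every $2M$ of them.
\end{proof}

To bound the profit of a menu we \emph{trim} it: if type $i$ chooses $(x,t)$, we assign it $(\min\{x,d_i\},t)$. This keeps the type's own utility, does not raise anyone else's utility for that pair, and does not lower the margin. Each type therefore still weakly prefers its own pair to $o$ and to every other type's pair. The next lemma is the usual single-crossing argument, on which \cite{SL} also relies.

\begin{lemma}\label{lem:chain}
Suppose that types $(s_j,D_j)$ are listed with $s_j$ strictly increasing and $D_j$ nondecreasing. Let $(z_j,t_j)$ be their trimmed pairs, and let $o$ precede the first pair. Then $z_j$ is nondecreasing and
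\begin{equation}\label{eq:T}
t_j\le T_j:=\sum_{i\le j}s_i(z_i-z_{i-1}).
\end{equation}
\end{lemma}

\begin{proof}
If $z_j<z_{j-1}$, both quantities are at most both knees. Adding the two incentive constraints then gives $(s_j-s_{j-1})(z_j-z_{j-1})\ge0$, a contradiction. Next, type $j$ does not prefer the preceding pair, so $t_j-t_{j-1}\le s_j(z_j-z_{j-1})$. Summing gives (\ref{eq:T}).
\end{proof}

\section{Optimal contracts for a ladder of buyer types}\label{sec:ladder}

Consider two contracts with quantities $X<X'$, where the upgrade from one to the other costs $\sigma$ per unit. A type $(h,d)$ with $X<d<X'$ is indifferent between them exactly when
\[
X'-d=(h/\sigma-1)(d-X).
\]
If $h$ is about $2\sigma$, then $X'$ is roughly the mirror image of $X$ in the point $d$. We will make the seller string many such reflections together, with a discrete choice of $\sigma$ at each step and with both ends fixed.

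In this section $c\in[0,1/5]$ is a fixed rational, and $a\approx a'$ means $|a-a'|\le1/100$.

\begin{definition}
Let $n\ge1$ and $N\ge1000n$ be integers. Consider types arranged in stages $0,\dots,n$. Each stage has at least one \emph{low} type, and stages $0$ and $n$ have exactly one. The low types, listed stage by stage, are $(s_j,D_j)$ for $j=0,\dots,m$. Each stage $l\ge1$ also has one \emph{high} type $(h_l,d_l)$.

A \emph{path} selects, for each $l\ge1$, the quality $\sigma_l$ of a low type in stage $l$. Its positions are
\begin{equation}\label{eq:path}
X_0=D_0,\qquad X_l=d_l+(h_l/\sigma_l-1)(d_l-X_{l-1}).
\end{equation}
The path is \emph{closed} if $X_n=D_m$. The types form a \emph{ladder} if the following hold.
\begin{itemize}
\item[(L1)] $s_0<\dots<s_m$ and $D_0\le\dots\le D_m$.
\item[(L2)] $s_j\approx1/4$, $h_l\approx1/2$ and $d_l\approx N+2l-1$, and $Nd_l$ is an integer. Also $D_0\approx N$, $D_m=N+2n$, and $D_j\approx N+2l+1/3$ for $j$ in a stage $l$ with $0<l<n$.
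\item[(L3)] Every path has $X_l\approx N+2l$ for all $l$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:ladder}
Given a ladder, one can compute in polynomial time positive weights and a threshold $\tau$ with the following properties. If there is a closed path, some menu of $2n+1$ contracts earns at least $\tau$. If there is none, every menu earns less than $\tau$. The weights, their sum and $\tau$ have height polynomial in $N$ and the largest height in the ladder.
\end{lemma}

\begin{proof}
We choose the weights first and then prove the two claims.

\emph{1) The weights.} For a vector $z=(z_0,\dots,z_m)$, put $z_{-1}=0$ and $\Delta_j=z_j-z_{j-1}$, and define $T_j$ by (\ref{eq:T}). Let $Z_l$ and $B_l$ be the values of $z_j$ and $T_j$ at the last low type of stage $l$. For $l\ge1$ put
\[
A_l=B_{l-1}+h_l(d_l-Z_{l-1}).
\]
Let $\tilde h_l$ be the largest multiple of $N^{-3}$ strictly below $h_l$. Put $\delta_l=1-\tilde h_l/h_l\in(0,3N^{-3}]$ for $l\ge1$, and $\delta_0=0$. Collecting the coefficients of the $\Delta_j$ gives
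\[
\sum_{l=1}^n\big[(1-\delta_l)A_l+\delta_lB_l\big]=\sum_{l=1}^n\tilde h_ld_l+\sum_{j=0}^m\gamma_j\Delta_j ,
\]
where $\gamma_j=\delta_ks_j+\sum_{l>k}(s_j-\tilde h_l)$ for $j$ in stage $k$. Note that $|\gamma_j|\le n$. Define
\[
\Lambda=\Big\lceil\frac{51(n+1)}{\min_j(s_{j+1}-s_j)}\Big\rceil,\qquad
W_j=\frac{\Lambda+\mathbf 1_{j=0}-\gamma_j}{s_j-c},\qquad W_{m+1}=0 .
\]
Each high type gets weight $1$, and low type $j$ gets weight $w_j=W_j-W_{j+1}$. Clearly $w_m>0$. Since $1/25\le s_j-c\le1$, for $j<m$ we have $w_j\ge\Lambda(s_{j+1}-s_j)-50(n+1)>0$. The threshold is
\[
\tau=D_0+\Lambda D_m+\sum_{l=1}^n(\tilde h_l-c)d_l .
\]
Since $\sum_jw_j(T_j-cz_j)=\sum_jW_j(s_j-c)\Delta_j$, every $z$ satisfies
\begin{equation}\label{eq:identity}
\sum_{j}w_j(T_j-cz_j)+\sum_{l=1}^n\big[(1-\delta_l)A_l+\delta_lB_l-cd_l\big]
=\tau-(D_0-z_0)-\Lambda(D_m-z_m).
\end{equation}

The sums of the $\tilde h_l$, the $d_l$ and the $\tilde h_ld_l$ used above are multiples of $N^{-4}$ and are at most $2nN$. Each weight, the total weight $W_0+n$, and $\tau$ arise from these sums, $\Lambda$, $c$, $n$ and the ladder data by a bounded number of arithmetic operations. This proves the bound on heights.

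\emph{2) A closed path earns $\tau$.} Put $z_0=D_0$. For $j$ in stage $l\ge1$, put $z_j=X_l$ if $s_j\ge\sigma_l$, and $z_j=X_{l-1}$ otherwise. Then $Z_l=X_l$ and $B_l-B_{l-1}=\sigma_l(X_l-X_{l-1})$, so (\ref{eq:path}) says that $A_l=B_l$. Offer $(X_l,B_l)$ for $0\le l\le n$, and $(d_l,B_l)$ for $1\le l\le n$. All margins are positive. By (L2) and (L3) we have $X_{l-1}<d_l<X_l$, so no type gets more utility from $(d_l,B_l)$ than from $(X_l,B_l)$.

The points $o,(X_0,B_0),\dots,(X_n,B_n)$ form a convex polygonal line with slopes $s_0<\sigma_1<\dots<\sigma_n$. Hence $(z_j,T_j)$ maximizes $s_jx-t$ among them. Moreover $z_j\le D_j$, by (L3) for $0<j<m$ and by closedness for $j=m$. Thus $(z_j,T_j)$ is a best choice for low type $j$.

The quality $h_l$ exceeds every slope. So high type $l$ likes $(X_{l-1},B_{l-1})$ best among the points left of $d_l$, and $(X_l,B_l)$ best among those to the right. These two tie because $A_l=B_l$, and $(d_l,B_l)$ ties with them. Thus $(d_l,B_l)$ is a best choice for this type. By (\ref{eq:identity}) the profit is at least $\tau$.

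\emph{3) Earning $\tau$ requires a closed path.} Trim a menu that earns at least $\tau$, and let $(z_j,t_j)$ be the pairs of the low types. Lemma~\ref{lem:chain} applies to them. If high type $l$ has the pair $(x,t)$, write its margin as $\pi_l-cd_l$, where $\pi_l=t+c(d_l-x)$. Its incentive constraint against low type $j$ reads $t+h_l(d_l-x)\le t_j+h_l(d_l-z_j)^+$. Since $c<h_l$ and $x\le d_l$,
\begin{equation}\label{eq:high}
\pi_l\le T_j+h_l(d_l-z_j)^+\qquad\text{for all }j .
\end{equation}
In particular $\pi_l\le A_l$, because $Z_{l-1}<d_l$ by (L2). The profit is at most $\sum_jw_j(T_j-cz_j)+\sum_l(\pi_l-cd_l)$, so (\ref{eq:identity}) yields
\begin{equation}\label{eq:slack}
(D_0-z_0)+\Lambda(D_m-z_m)+\sum_{l=1}^n\big[(1-\delta_l)(A_l-\pi_l)+\delta_l(B_l-\pi_l)\big]\le0 .
\end{equation}
Only the terms $B_l-\pi_l$ could be negative. We show that they are not.

The $l$th bracket equals $(A_l-\pi_l)+\delta_l(B_l-A_l)$, and $B_l-A_l\ge-h_ld_l\ge-N$. Therefore $D_m-z_m$ and all the $A_l-\pi_l$ are at most $3n/N^2\le0.001$. We claim that $Z_l>d_l$ for all $l\ge1$. This holds for $l=n$, since $Z_n\ge N+2n-0.001$. Suppose it holds for some $l\ge2$. Then (\ref{eq:high}) gives $\pi_l\le B_l$, so $A_l\le B_l+0.001$, and hence
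\[
0.49\,(d_l-Z_{l-1})\le0.26\,(Z_l-Z_{l-1})+0.001 .
\]
By (L2) we have $Z_l-d_l\le1.36$. Thus $d_l-Z_{l-1}\le(0.26\cdot1.36+0.001)/0.23<1.6$. As $d_l-d_{l-1}\ge1.98$, we get $Z_{l-1}>d_{l-1}$, which proves the claim.

Now $\pi_l\le B_l$ for all $l$, so every term of (\ref{eq:slack}) is nonnegative and must vanish:
\[
z_0=D_0,\qquad z_m=D_m,\qquad \pi_l=A_l=B_l\quad(1\le l\le n).
\]
No $z_j$ lies strictly between $Z_{l-1}$ and $Z_l$. Indeed, if $Z_{l-1}<z_j\le d_l$, the right side of (\ref{eq:high}) is less than $A_l$, because all low qualities are below $h_l$. If $d_l<z_j<Z_l$, it equals $T_j<B_l$. So exactly one increment $\Delta_j$ of stage $l$ is nonzero. Let $\sigma_l$ be the corresponding quality. The equation $A_l=B_l$ becomes $h_l(d_l-Z_{l-1})=\sigma_l(Z_l-Z_{l-1})$, which is (\ref{eq:path}). The $Z_l$ are therefore the positions of a closed path.
\end{proof}

\section{Common traffic requirement}\label{sec:common}

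We now let all buyers share $q$ and $\epsilon$, so that only the channel quality is private.

\begin{theorem}\label{thm:main}
For every fixed rational $c\in[0,1/5]$, the decision problem with $M=K$ is strongly NP-complete, even if every type has $q=5$ and $\epsilon=3$.
\end{theorem}

We reduce from \textsc{Exact Cover}, which asks whether a given family of sets has a subfamily that partitions the ground set. It is NP-complete even for sets of size three \cite{GJ}. Let $\nu$ be the number of elements plus the number of sets.

Call a sequence of finite sets $P_1,\dots,P_k$ of positive rationals \emph{solvable} if one can pick a number from each so that the product is $1$. We refer to these sets as \emph{lists}. The first step adapts the prime encoding of Yao's reduction to \textsc{Subset Product} (see \cite{GJ}) to numbers close to $1$.

\begin{lemma}\label{lem:lists}
Given an instance of \textsc{Exact Cover} and an integer $N\ge1$, one can construct in time polynomial in $\nu$ and $N$ a sequence of $\nu$ lists, each of size at most two, that is solvable if and only if an exact cover exists. Every product of numbers taken from distinct lists is within $N^{-2}$ of $1$. For sets of size three, the heights are polynomial in $\nu$ and $N$.
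\end{lemma}

\begin{proof}
Assign to the elements $e$ the first primes $p_e$ exceeding $2\nu^2N^2$, one prime each. By Chebyshev's estimate these are polynomially bounded, so a sieve finds them. Put $\phi_e=p_e/(p_e-1)$. Use the list $\{1/\phi_e\}$ for each element $e$, and the list $\{1,\prod_{e\in S}\phi_e\}$ for each set $S$.

A selection corresponds to a subfamily. If the subfamily covers $e$ exactly $a_e$ times, the product is $\prod_e\phi_e^{a_e-1}$. If some $a_e\ne1$, the largest prime $p_e$ with $a_e\ne1$ cannot cancel. So the product is $1$ precisely for exact covers. Finally, a product from distinct lists has at most $\nu^2$ factors $\phi_e^{\pm1}$. Its logarithm is therefore at most $1/(2N^2)$ in absolute value, and the product is within $N^{-2}$ of $1$.
\end{proof}

The second step turns lists into a ladder. Multiplying $q$ and $\epsilon$ by a common factor multiplies all knees, and hence $\OPT$, by that factor. We may thus work with $q=5N/4$ and $\epsilon=3N/4$, for which the knee is
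\begin{equation}\label{eq:branches}
\frac{3N}{4(1-b)}\quad\text{if }b\le\frac25,\qquad\qquad\frac{N}{2b}\quad\text{if }b\ge\frac25 .
\end{equation}
It equals $N$ both at $b=1/4$ and at $b=1/2$. We place the low types on the first branch and the high types on the second.

\begin{lemma}\label{lem:build}
There is an absolute integer constant $N_0\ge1000$ with the following property. Let $n=2k+1$ and $N=N_0n^3$, and let $P_1,\dots,P_k$ be lists of numbers within $N^{-2}$ of $1$. One can construct in polynomial time a ladder with knees given by (\ref{eq:branches}) that has a closed path if and only if the lists are solvable. It has $n$ high types and $k+2+\sum_i|P_i|$ low types. Its heights are polynomial in $N$ and the largest height in the lists.
\end{lemma}

\begin{proof}
The high types are
\[
d_l=\begin{cases}N+2l-1,&l\text{ odd},\\ N+2l-1+16l/N,&l\text{ even},\end{cases}
\qquad\qquad h_l=\frac{N}{2d_l}.
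\]
With $G(l)=N-8l(l+1)$, define reference ratios for $0<l<n$ by
\[
\bar\rho_l=\frac{N-8l}{N+8l}\quad(l\text{ even}),\qquad\qquad
\bar\rho_l=\frac{G(l+1)}{G(l-1)\,\bar\rho_{l+1}}\quad(l\text{ odd}).
\]
For $0<l<n$, the low types of stage $l$ have qualities $h_l/(1+\bar\rho_l\mu)$. Here $\mu$ ranges over $P_{(l+1)/2}$ if $l$ is odd, and $\mu=1$ if $l$ is even. Their knees are given by (\ref{eq:branches}), and we list them in increasing order of quality.

Stage $n$ has the low type with $D_m=N+2n$ and $s_m=1-3N/(4D_m)$. Put $\bar\rho_n=h_n/s_m-1$. The product of the reference ratios telescopes:
\[
R:=\prod_{l=1}^n\bar\rho_l=\bar\rho_n\,\frac{G(n-1)}{N}.
\]
Stage $0$ has the low type with $D_0=d_1-1/R$ and $s_0=1-3N/(4D_0)$. Every number is thus obtained from $N$, $n$, $l$ and at most one list entry by a bounded number of operations. This gives the bound on heights.

Consider a path, and let $\rho_l=h_l/\sigma_l-1=\bar\rho_l\mu_l$. The number $\mu_l$ is the selected list entry if $l<n$ is odd, and is $1$ otherwise. For odd $l$ put $y_l=d_l-X_{l-1}$, so that $y_1=1/R$. For odd $l<n$ our definitions give $\rho_{l+1}(d_{l+1}-d_l)=d_{l+2}-d_{l+1}$. Applying (\ref{eq:path}) twice, we get
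\begin{equation}\label{eq:two}
X_l=d_l+\rho_ly_l,\qquad X_{l+1}=d_{l+2}-\rho_{l+1}\rho_ly_l .
\end{equation}
Hence $y_{l+2}=\rho_{l+1}\rho_ly_l$, and
\[
X_n=d_n+\frac1R\prod_{l=1}^n\rho_l=d_n+\prod_{l=1}^n\mu_l .
\]
Since $D_m=d_n+1$, the path is closed exactly when $\prod_l\mu_l=1$. Conditions (L1)--(L3) are checked in the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership in NP is Lemma~\ref{lem:np}. Take an instance of \textsc{Exact Cover} with sets of size three. Put $k=\nu$, $n=2k+1$ and $N=N_0n^3$, and apply Lemmas~\ref{lem:lists}, \ref{lem:build} and \ref{lem:ladder} in turn. Since $K\ge2n+1$, the threshold is reached if and only if an exact cover exists. Normalize the weights and rescale bandwidth by $4/N$. All heights remain polynomial in $\nu$, and $\nu\le K$.
\end{proof}

The exhaustive search in \cite{SL} takes time exponential in $M$. The same construction shows that such a dependence is unavoidable under the Exponential Time Hypothesis (ETH). By the sparsification lemma \cite{IPZ}, ETH implies that for some $\kappa'>0$ no algorithm decides 3-SAT formulas with $u$ variables and clauses in total in time $O(2^{\kappa'u})$.

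\begin{theorem}\label{thm:eth}
Assume ETH, and fix a rational $c\in[0,1/5]$. There is $\kappa>0$ such that, for every sufficiently large fixed $M$, the decision problem with $q=5$ and $\epsilon=3$ cannot be solved in time $O(\ell^{\kappa M})$ on inputs of length $\ell$.
\end{theorem}

\begin{proof}
Recall the textbook reduction from 3-SAT to \textsc{Exact Cover}. The elements are the variables, the clauses and the occurrences of literals. Each truth value of a variable gives a set containing that variable and the occurrences it falsifies. Each occurrence gives two sets: itself alone, and itself with its clause. Thus $\nu=O(u)$, and for some $\kappa_0>0$ there is no $O(2^{\kappa_0\nu})$ algorithm for \textsc{Exact Cover}.

Let $M\ge7$ and $k=\lfloor(M-3)/4\rfloor\ge M/10$, with $n$ and $N$ as in Lemma~\ref{lem:build}. Split the lists of Lemma~\ref{lem:lists} into $k$ groups of at most $\lceil\nu/k\rceil$ lists. Replace each group by the list of all products that take one number from each of its members. This preserves solvability. Lemmas~\ref{lem:build} and \ref{lem:ladder} then give an instance of length $2^{\nu/k}\nu^{O(1)}$ in time $2^{O(\nu/k)}\nu^{O(1)}$. Since $2n+1=4k+3\le M$, its threshold is reached exactly when an exact cover exists. For $\kappa=\kappa_0/20$ and large $M$, the supposed algorithm would decide \textsc{Exact Cover} in time $O(2^{\kappa_0\nu})$.
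\end{proof}

By Lemma~\ref{lem:np}, this exponent is optimal up to a constant factor.

\section{Nearly monotone buyer types}\label{sec:near}

We next allow $q$ and $\epsilon$ to vary, and ask how much of MC can be given up.

\subsection{Two monotone classes}

\begin{theorem}\label{thm:two}
For every fixed rational $c\in[0,1/5]$, the decision problem with $M=K$ is strongly NP-complete, even if the types form two classes that each satisfy MC.
\end{theorem}

\begin{proof}
Keep the lists and the parameters $n,N$ from the proof of Theorem~\ref{thm:main}, but use a simpler ladder. Put $d_l=N+2l-1$ and $h_l=1/2+l/N$. For $1\le l\le n$, the low qualities of stage $l$ are $h_l/(1+\mu)$. Here $\mu\in P_{(l+1)/2}$ for odd $l<n$, and $\mu=1$ otherwise. Their knees are $N+2l+1/3$ for $l<n$, and $N+2n$ for $l=n$. Stage $0$ has the type $(1/4,N)$.

The low qualities of stage $l$ are within $N^{-2}$ of $1/4+l/(2N)$, so (L1) and (L2) hold. Equation (\ref{eq:two}) holds with $\rho_l=\mu_l$ and $y_1=1$. By Lemma~\ref{lem:lists} every $X_l$ is then within $N^{-2}$ of $N+2l$, which gives (L3). A path is closed exactly when $\prod_l\mu_l=1$. The low types satisfy MC, and so do the high types. Lemmas~\ref{lem:np} and \ref{lem:ladder} complete the proof.
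\end{proof}

\subsection{One exceptional type}

For a common channel quality, \cite{SL} also solves the case $M<K$. With different qualities, one type outside a monotone class makes that case hard.

\begin{theorem}\label{thm:one}
Let $c=0$. Consider instances whose knees are integers smaller than $K$ and which satisfy MC after one type is deleted. The decision problem is NP-hard in each of the following cases:
\begin{enumerate}
\item quantities are real and $M$ is part of the input;
\item quantities must be integers and $M=K$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from \textsc{Subset Sum} \cite{GJ}, with positive integers $a_1,\dots,a_n$ and a target $0\le a\le\sum_la_l$. Put $V=n+\sum_la_l$ and
\[
s_{2l-1}=\frac{V+l+\sum_{i<l}a_i}{3V},\qquad s_{2l}=s_{2l-1}+\frac{a_l}{3V},\qquad D_{2l-1}=D_{2l}=l .
\]
Then $1/3<s_1<\dots<s_{2n}=2/3$, so the types $(s_j,D_j)$ satisfy MC. Let
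\[
\Theta=\sum_{l=1}^ns_{2l-1}+\frac{a}{3V}\in\Big(\frac n3,\frac{2n}3\Big].
\]
The exceptional type is $(\Theta/(2n),\,2n)$, with weight $2$. Put $W_j=(n+1-D_j)/s_j$ and $W_{2n+1}=0$. Type $j$ has weight $w_j=W_j-W_{j+1}>0$, except that type $2n$ has weight $w_{2n}+1$. The threshold is $\tau=n(n+1)/2+3\Theta$. In the first case we take $M=n$.

Trim any menu, and let $(x,t)$ be the pair of the exceptional type. The profit is $\sum_jw_jt_j+t_{2n}+2t$. By Lemma~\ref{lem:chain},
\[
\sum_jw_jt_j\le\sum_jw_jT_j=\sum_j(n+1-D_j)(z_j-z_{j-1})=\sum_{l=1}^nz_{2l}\le\frac{n(n+1)}2 .
\]
If $x<n$, then $t<\Theta/2$ and $t_{2n}\le2n/3<2\Theta$, so the profit is below $\tau$. If $x\ge n$, the incentive constraint of type $2n$ gives $t_{2n}\le t\le\Theta$. Reaching $\tau$ therefore forces $z_{2l}=l$, $t_j=T_j$ and $T_{2n}=\Theta$. With $\lambda_l=l-z_{2l-1}\in[0,1]$, the last equation says that $\sum_l\lambda_la_l=a$.

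In the second case each $\lambda_l$ is an integer. In the first case the $n$ distinct positive payments $T_2<T_4<\dots<T_{2n}$ use up all $n$ contracts. A fractional $\lambda_l$ would require another payment strictly between $T_{2l-2}$ and $T_{2l}$, where $T_0=0$. So in both cases $\lambda$ solves the \textsc{Subset Sum} instance.

Conversely, given a solution $\lambda\in\{0,1\}^n$, put $z_{2l-1}=l-\lambda_l$ and $z_{2l}=l$. Offer $(l,T_{2l})$ for $1\le l<n$, together with $(2n,\Theta)$. The monotone types value the last contract as they would $(n,T_{2n})$. They thus face a convex price curve whose $l$th unit costs $s_{2l-1+\lambda_l}$, and paying $T_j$ is a best choice for type $j$. The exceptional type has quality at most $1/3$, so it accepts only the last contract. The profit is at least $\tau$.
\end{proof}

\section{Arbitrary buyer types}\label{sec:general}

The lower bounds above concern exact optimization. They cannot be extended to inverse-polynomial accuracy unless $\mathrm{P}=\mathrm{NP}$.

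\begin{theorem}\label{thm:fptas}
For arbitrary types, $c$, $M$ and $\eta\in(0,1)$, a menu of at most $M$ contracts earning at least $(1-\eta)\OPT$ can be computed in time polynomial in the input length and $1/\eta$. The same holds when the knees are integers and quantities are required to be integers.
\end{theorem}

We first solve the problem exactly when the contracts must come from a given finite catalogue. We then construct a small catalogue that loses little profit.

\subsection{A finite catalogue}

\begin{lemma}\label{lem:dp}
Given a finite set $\mathcal P$ of contracts, the most profitable menu of at most $M$ contracts from $\mathcal P$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Write $\alpha\prec\beta$ if $x_\alpha<x_\beta$ and $t_\alpha\le t_\beta$. In that case let $\slope(\alpha,\beta)=(t_\beta-t_\alpha)/(x_\beta-x_\alpha)$. Of two distinct incomparable contracts, one offers no more bandwidth for a strictly higher payment and is never chosen. It therefore suffices to consider menus that are chains under $\prec$. Add a dummy pair $\omega$ whose coordinates both exceed all quantities, payments and knees. Every type prefers $o$ to $\omega$.

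Each type ranks pairs first by utility and then by margin. Let $f_i(\Gamma)$ be the margin of the pair that type $i$ ranks highest in a set $\Gamma$. For $\alpha\prec\beta$ we have three facts.
\begin{itemize}
\item[(a)] If $d_i\le x_\alpha$, type $i$ ranks $\alpha$ at least as high as $\beta$. The two have equal value, and if the payments are equal then $\alpha$ has the weakly larger margin.
\item[(b)] If $b_i<\slope(\alpha,\beta)$, type $i$ ranks $\alpha$ higher, since $v_i(x_\beta)-v_i(x_\alpha)\le b_i(x_\beta-x_\alpha)$.
\item[(c)] If $b_i\ge\slope(\alpha,\beta)$ and $d_i\ge x_\beta$, type $i$ ranks $\beta$ higher. The utilities tie only if the slope equals $b_i>c$, and then $\beta$ has the larger margin.
\end{itemize}

For $\alpha\prec\beta$ and $s\ge0$, let $Q(\alpha,\beta,s)=\{i:x_\alpha<d_i\le x_\beta,\ b_i\ge s\}$. Call a chain $\Gamma\subseteq\mathcal P$ \emph{admissible} for $(\alpha,\beta,s)$ if every $\gamma\in\Gamma$ has $\alpha\prec\gamma\prec\beta$ and $\slope(\alpha,\gamma)\ge s$. Define
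\[
F(\alpha,\beta,s,k)=\max_{\Gamma}\sum_{i\in Q(\alpha,\beta,s)}r_if_i(\Gamma\cup\{\alpha,\beta\}),
\]
where $\Gamma$ ranges over admissible chains of size at most $k$. The desired profit is $F(o,\omega,0,M)$.

We claim that $F(\alpha,\beta,s,k)$ is the larger of the value of the empty chain and
\begin{equation}\label{eq:dp}
\max_{\gamma,k_1,k_2}\Big[\sum_{i\in Q(\alpha,\beta,s):\ b_i<s'}r_if_i(\{\alpha,\beta\})+F(\alpha,\gamma,s',k_1)+F(\gamma,\beta,s',k_2)\Big].
\end{equation}
Here $\{\gamma\}$ is admissible, $s'=\slope(\alpha,\gamma)$, and $k_1,k_2\ge0$ sum to $k-1$.

In a nonempty admissible chain, choose $\gamma$ minimizing $s'=\slope(\alpha,\gamma)$. The whole chain lies on or above the line through $\alpha$ and $\gamma$. So the part $\Gamma_1$ before $\gamma$ is admissible for $(\alpha,\gamma,s')$, and the part $\Gamma_2$ after $\gamma$ is admissible for $(\gamma,\beta,s')$. Conversely, any two such parts join with $\gamma$ to form an admissible chain in which $\gamma$ minimizes the slope.

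For such a chain the types in $Q(\alpha,\beta,s)$ fall into three groups. Those with $b_i<s'$ rank $\alpha$ above the whole chain by (b), and contribute the first term of (\ref{eq:dp}). Those in $Q(\alpha,\gamma,s')$ can ignore everything after $\gamma$ by (a). Those in $Q(\gamma,\beta,s')$ can ignore everything before $\gamma$ by (c), since $\slope(\zeta,\gamma)\le s'$ for $\zeta\in\Gamma_1\cup\{\alpha\}$. Thus $\Gamma_1$ and $\Gamma_2$ can be optimized separately, which proves the claim.

Only $O(|\mathcal P|^2)$ slopes occur, so there are $O(|\mathcal P|^4M)$ states. We evaluate them in order of increasing $k$ and recover the menu by tracing back.
\end{proof}

\subsection{Choosing the catalogue}

Rounding a menu may change the buyers' choices. The standard remedy, due to Nisan (see \cite{BBHM}) and developed for sellers with costs in \cite{MP}, is to hand back a small share of every margin.

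\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
Let $V_i=(b_i-c)d_i$. Offering only $(d_i,b_id_i)$ earns at least $r_iV_i$, so $\sum_ir_iV_i\le K\cdot\OPT$. Put $\theta=\eta/2$ and $L=\lceil12K/\eta^2\rceil$. Let $\mathcal G$ consist of the numbers $aV_i/L$, for all $i$ and $a=1,\dots,L$. For the same $i$ and $a$, let $\mathcal X$ consist of the numbers $ad_i/L$ and, if $c>0$, the numbers $d_i+aV_i/(cL)$. We apply Lemma~\ref{lem:dp} to
\[
\mathcal P=\{(x,cx+g):x\in\mathcal X,\ g\in\mathcal G\}.
\]
It remains to exhibit a good menu in $\mathcal P$.

Let $u_i(x)=(v_i(x)-cx)^+$. Describing contracts by quantity $x$ and margin $g$, type $i$ chooses so as to maximize $u_i(x)-g$. Taking the positive part is harmless, as it affects only contracts that remain worse than $o$. Between consecutive points of $\mathcal X\cup\{0\}$, the function $u_i$ varies by at most $V_i/L$.

Take an optimal menu in which every contract is used and no quantity exceeds $d_{\max}$. Replace each contract $(x,g)$ by $(x',g')$, where $x'$ is $x$ rounded up to $\mathcal X$, and $g'$ is $(1-\theta)g$ rounded up to $\mathcal G$. Leave $o$ unchanged. Suppose type $i$ chose $\alpha$ before, and now chooses the image of $\beta$. Since $g_\alpha\le V_i$, we have $g'_\alpha\le(1-\theta)g_\alpha+V_i/L$. Hence
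\[
u_i(x_\beta)+\frac{V_i}L-(1-\theta)g_\beta\ \ge\ u_i(x'_\beta)-g'_\beta\ \ge\ u_i(x'_\alpha)-g'_\alpha\ \ge\ u_i(x_\alpha)-\frac{2V_i}L-(1-\theta)g_\alpha .
\]
Adding $u_i(x_\alpha)-g_\alpha\ge u_i(x_\beta)-g_\beta$ gives $g_\beta\ge g_\alpha-3V_i/(\theta L)$. As $g'_\beta\ge(1-\theta)g_\beta$, the new menu earns at least
\[
(1-\theta)\OPT-\frac{3K}{\theta L}\OPT\ge(1-\eta)\OPT .
\]

For integer quantities, replace each point of $\mathcal X$ by its integer part and discard $0$. An integer $x$ is now sent to $\lfloor x'\rfloor\in[x,x']$, and the same estimates hold.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Dependence on the accuracy}
Theorems~\ref{thm:main} and \ref{thm:fptas} are compatible because rational data of small height can produce an optimum with an exponentially large denominator. Wojtczak \cite{Woj} observed the same effect for knapsack problems with rational data. The factor $1/\eta$ in Theorem~\ref{thm:fptas} cannot be replaced by $\log(1/\eta)$ unless $\mathrm{P}=\mathrm{NP}$. Indeed, by Lemma~\ref{lem:np} an optimum below the threshold misses it by at least $2^{-\ell^{O(1)}}$ on inputs of length $\ell$, so such a scheme would solve the decision problem.

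\paragraph{The two regimes}
Theorem~1 of \cite{SL} separates buyers with $q(1-b)>\epsilon$, who always need some guaranteed service, from buyers with $q(1-b)\le\epsilon$, who can do without it. For common $q$ and $\epsilon$ and $M=K$, either group alone is easy to serve. The first satisfies MC. In the second, the contracts $(d_i,q-\epsilon)$ extract the whole surplus. The hardness in Theorem~\ref{thm:main} comes from serving both groups with one menu.

\paragraph{Limits of the results}
We have considered deterministic contracts only, as does \cite{SL}. We have not determined all triples $(q,\epsilon,c)$ for which Theorem~\ref{thm:main} holds. Theorem~\ref{thm:one} gives ordinary rather than strong NP-hardness. The polynomial in Theorem~\ref{thm:fptas} has high degree, and we make no claim about its practical speed.

\section{Conclusion}

Unless $\mathrm{P}=\mathrm{NP}$, the exact and efficient solution of Sheng and Liu cannot be extended to all buyer types. It cannot even be extended to two monotone classes, or to buyers who differ only in channel quality. The monotonicity condition can be dropped entirely if the seller accepts an arbitrarily small relative loss, with a running time polynomial in the inverse of that loss.

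\begin{thebibliography}{99}
\bibitem{SL} S.-P. Sheng and M. Liu. Profit incentive in a secondary spectrum market: A contract design approach. arXiv:1207.6445, 2012.
\bibitem{DHP} N. R. Devanur, N. Haghpanah, and C.-A. Psomas. Optimal multi-unit mechanisms with private demands. In \emph{ACM EC}, 2017. arXiv:1704.05027.
\bibitem{CRTT} S. Chawla, R. Rezvan, Y. Teng, and C. Tzamos. Pricing ordered items. In \emph{ACM STOC}, 2022. arXiv:2106.04704.
\bibitem{DGSSW} N. R. Devanur, K. Goldner, R. R. Saxena, A. Schvartzman, and S. M. Weinberg. Optimal mechanism design for single-minded agents. In \emph{ACM EC}, 2020. arXiv:2002.06329.
\bibitem{MR} E. Maskin and J. Riley. Monopoly with incomplete information. \emph{RAND Journal of Economics}, 15(2):171--196, 1984.
\bibitem{AM} A. Araujo and H. Moreira. Adverse selection problems without the Spence--Mirrlees condition. \emph{Journal of Economic Theory}, 145, 2010.
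\bibitem{Sch} C. Schottm\"uller. Adverse selection without single crossing: Monotone solutions. \emph{Journal of Economic Theory}, 158, 2015.
\bibitem{GJ} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.
\bibitem{BBHM} M.-F. Balcan, A. Blum, J. D. Hartline, and Y. Mansour. Reducing mechanism design to algorithm design via machine learning. \emph{Journal of Computer and System Sciences}, 74(8), 2008.
\bibitem{MP} K. Madar\'asz and A. Prat. Approximate nonlinear pricing. Working paper, London School of Economics, 2010.
\bibitem{Woj} D. Wojtczak. On strong NP-completeness of rational problems. In \emph{CSR}, 2018.
\end{thebibliography}

\appendix

\begin{proof}[Conditions (L1)--(L3) in Lemma~\ref{lem:build}]
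Put $\xi=n^3/N=1/N_0$. All implied constants below are absolute. Since $G(l+1)-G(l-1)=-16(2l+1)$ and $G(l-1)=N-O(n^2)$, we have
\[
\frac{G(l+1)}{G(l-1)}=1-\frac{16(2l+1)+O(\xi)}{N},\qquad\qquad
\frac{N-8l}{N+8l}=1-\frac{16l+O(\xi)}{N}.
\]
Also $|\mu-1|\le N^{-2}\le\xi/N$. So for both parities of $l$ with $0<l<n$,
\[
\bar\rho_l\mu=1-\frac{16l+O(\xi)}{N}.
\]
For $1\le l\le n$ the high types satisfy
\[
d_l=N+2l-1+O(\xi),\qquad\qquad h_l=\frac12\Big(1-\frac{2l-1+O(\xi)}{N}\Big),
\]
and $Nd_l$ is an integer. A low type in a stage $0<l<n$ therefore has quality
\[
s=\frac{h_l}{1+\bar\rho_l\mu}=\frac14\Big(1+\frac{6l+1+O(\xi)}{N}\Big).
\]
For small $\xi$ this lies on the first branch of (\ref{eq:branches}), while $h_l$ lies on the second. The knee of the low type is
\[
\frac{3N}{4(1-s)}=N\Big(1-\frac{6l+1+O(\xi)}{3N}\Big)^{-1}=N+2l+\frac13+O(\xi).
\]

In the last stage $s_m=1/4+O(n/N)$, so $\bar\rho_n=1+O(n/N)$. Thus every $\rho_l$ and $\bar\rho_l$ is $1+O(n/N)$, and any product of at most $n$ of them is $1+O(\xi)$. In particular $R=1+O(\xi)$, which gives $D_0=N+O(\xi)$ and $s_0=1/4+O(\xi)$. Along every path, $y_l=1+O(\xi)$ for odd $l$. By (\ref{eq:two}) and $X_n=d_n+\rho_ny_n$, it follows that $X_l=N+2l+O(\xi)$ for all $l$.

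Choose $N_0$ so large that all these errors in qualities, knees and positions are at most $1/100$. This gives (L2) and (L3). The knees of the low types then increase from each stage to the next. On the first branch of (\ref{eq:branches}) the knee is strictly increasing in the quality, and the qualities within a stage are distinct. This gives (L1).
\end{proof}

\end{document}
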